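# Compounded Guidance: The Sharp Worst Case for Re-noising a Guided Solution Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

SoFlow learns the solution function of an ODE with built-in Classifier-Free Guidance (CFG). It samples in several steps by re-noising its output and applying that function again. Without guidance, these extra steps preserve the exact output distribution. We show that with guidance they can compound, and we find the worst-case rate. For a class of prior $\pi$ and guidance strength $w$, any set that receives half of the exact $K$-step samples has data mass at least $(\pi/2)^{w^K}$. Our main result is a matching example. For small $\pi$ and in sufficiently high dimension, we construct data on which nearly all samples fall in a set of mass at most $(C\pi)^{w^K}$, where $C$ is independent of $K$. For $w\ge2$, the example exists for every non-increasing sequence of re-noising times at which guidance has full strength. For $1<w<2$, we construct it for equal times, which covers two-step sampling. In these cases, a mean-square version of SoFlow's residual guarantee must lose a factor doubly exponential in $K$.

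| Exact sampler | Least data mass of a set holding half of the samples |
|---|---|
| Unguided, any number of steps | $\pi/2$ |
| Guided, one step or deterministic composition | $\Theta(\pi^{w})$ |
| Guided, two steps with re-noising | $\Theta(\pi^{w^2})$ |
| Guided, $K$ steps with re-noising | $(\Theta(\pi))^{w^K}$ |

**Table 1: Worst case over data and dimension, for small $\pi$.** The last row assumes $w\ge2$ or equal re-noising times.

## 1 Introduction

Solution Flow Models (Luo et al., 2025) learn a function $f(x_t,t,s)$ that carries a state along the Flow Matching ODE from time $t$ to time $s$. On ImageNet, this ODE includes CFG of strength $w\in[2,2.5]$. Their multi-step sampler alternates fresh noise with calls to $f(\cdot,t,0)$. Their analysis shows that a uniformly small PDE residual gives a uniformly accurate model.

Training, however, measures the residual only on noised data. Whether the uniform assumption can be weakened therefore depends on how far the sampler can stray from the data. It is not obvious that re-noising makes this worse. Every call uses the same guidance strength, and adding noise can only bring two distributions closer.

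In this work, we prove that each call can raise the data mass of the generated region to the power $w$, and no more. The limit follows quickly from a known transport identity. Attaining it is harder, because one data distribution must serve all calls. Each call must finish in a rare cluster that is separated from the other class. Re-noising must then hide that cluster under the other class again, with high probability. We construct such a distribution.

## 2 Related Work

**Few-step Generative Models.** The re-noising sampler comes from Consistency Models (Song et al., 2023), and Spagnoletti et al. (2026) study its stability and error bounds. Without guidance, mean-square flow map losses control the Wasserstein error (Boffi et al., 2024). Our examples concern the exact guided map, so the concentration they exhibit is not an approximation error.

**Classifier-Free Guidance.** CFG (Ho & Salimans, 2022) does not in general sample a tilted data distribution (Bradley & Nakkiran, 2024), and it can concentrate samples (Chidambaram et al., 2024; Pfrommer et al., 2026). Two works are closest to ours. Jiang & Ma (2026) derive the density produced by one guided ODE solve, and our identity (2) is the differential form of their formula. Moufad et al. (2025) alternate noising and guided denoising at a fixed noise level, and quantify the bias for Gaussian data. We know of no earlier determination of the worst-case dependence on the number of steps.

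**Sharp Thresholds in Gaussian Noise.** Our building blocks borrow two ideas. One is the detection threshold for sparse Gaussian mixtures (Ingster, 1997; Donoho & Jin, 2004). The other is the transition of the random energy model (Derrida, 1981), which Biroli et al. (2024) applied to diffusion models. We prove all the estimates that we use.

## 3 Preliminary: Guided Flow Matching

Let $x_t=(1-t)x_0+tx_1$, where the data $x_0$ are bounded and $x_1$ is standard Gaussian. We use the coordinates
$$\tau=(1-t)/t,\qquad z=x_t/t=\tau x_0+x_1,$$
so generation runs from $\tau=0$ to $\tau=\infty$.

Fix a class $c$ of prior $\pi$, and let $\mu(A)=\Pr[x_0\in A,\ \text{label}=c]$. Let $p_\tau$ be the density of $z$, and let $\mu_\tau\le p_\tau$ be its joint density with the label $c$. With $m=\mathbb E[x_0\mid z]$ and $m_c=\mathbb E[x_0\mid z,c]$, the guided ODE becomes
$$\frac{dz}{d\tau}=v:=w_\tau m_c-(w_\tau-1)m. \tag{1}$$

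We assume that $w_\tau\ge1$ is continuous, piecewise $C^1$ and non-decreasing in $\tau$, and that it equals $w>1$ for $t\le t_{\rm decay}$. This covers constant guidance and SoFlow's decay at high noise.

Let $f$ be the exact solution function in the original coordinates. We assume that the limit $f(x,t,0)$ exists for almost every $x$. Section 4.2 shows that this is automatic for finitely supported data.

## 4 Compounded Guidance

### 4.1 Formulations

Fix times $1=t_1>t_2\ge\dots\ge t_K>0$ with $t_2\le t_{\rm decay}$. With independent standard Gaussians $\xi_l$, the sampler is
$$X_1=f(\xi_1,1,0),\qquad X_l=f\big((1-t_l)X_{l-1}+t_l\xi_l,\ t_l,\ 0\big).$$

**Theorem 1.** In the setting of Section 3, every Borel set $A$ satisfies
$$\mu(A)\ge\big(\pi\Pr[X_K\in A]\big)^{w^K}.$$

**Theorem 2.** Let $w>1$ and $\eta\in(0,1)$. There are $C,\pi_0>0$, depending only on $w$ and $\eta$, with the following property. Let $\pi\le\pi_0$ and $K\ge2$, and suppose that $w\ge2$ or $t_2=\dots=t_K$. Then, in some dimension, there is a finitely supported distribution with two disjointly supported classes, in which $c$ has prior $\pi$. Class $c$ contains disjoint sets $A_1,\dots,A_K$ such that
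$$\mu(A_l)\le(C\pi)^{w^l}\ \text{ for all }l,\qquad \Pr[X_l\in A_l\text{ for all }l]\ge1-\eta.$$

Deterministic composition of exact maps reproduces $X_1$. The growth in $K$ is therefore caused by re-noising.

### 4.2 The Limit on Compounding

Put $\nu_\tau=\mu_\tau^{w_\tau}p_\tau^{1-w_\tau}$, so that $\nu_\tau\le\mu_\tau$.

**Lemma 1.** If $g_\tau$ takes values in $[0,1]$ and is constant along trajectories of (1), then $(\int g_\tau\nu_\tau)^{1/w_\tau}$ is non-decreasing in $\tau$.

**Proof.** We have $\partial_\tau p_\tau=-\nabla\cdot(p_\tau m)$, $\partial_\tau\mu_\tau=-\nabla\cdot(\mu_\tau m_c)$ and $\nabla\log(\mu_\tau/p_\tau)=\tau(m_c-m)$. Holding the exponent fixed when differentiating, we obtain
$$\partial_\tau\nu_\tau+\nabla\cdot(\nu_\tau v)=w_\tau(w_\tau-1)\,\tau\,\|m_c-m\|^2\,\nu_\tau\ge0. \tag{2}$$
By monotone convergence, we may assume that $g_\tau$ has compact support. Let $F(\tau,r)=\int g_\tau(\mu_\tau/p_\tau)^rp_\tau$. By (2), $\partial_\tau F\ge0$ at $r=w_\tau$. Since $g_\tau p_\tau$ has mass at most one, $F^{1/r}$ is non-decreasing in $r$. The chain rule finishes the proof. ∎

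In particular, at full guidance strength and for any $J>0$,
$$\text{a density bounded by }\nu_\sigma/J\text{ at time }\sigma\text{ is bounded by }\nu_\tau/J\text{ at all }\tau\ge\sigma. \tag{3}$$
By weak convergence, its endpoint law is bounded by $\mu/J$.

This also gives existence of the endpoint for finite support. For every $\delta>0$, the mass $\mu_\tau\{\operatorname{dist}(z/\tau,\operatorname{supp}\mu)>\delta\}$ is integrable in $\tau$. By (3), almost every trajectory spends finite time in this set. Since $z/\tau$ is Lipschitz for $\tau\ge1$, the distance tends to zero, and $z/\tau$ converges to one atom.

**Proof of Theorem 1.** For $g$ with values in $[0,1]$, let $P_lg(x)=\mathbb E\,g(f((1-t_l)x+t_l\xi_l,t_l,0))$. First take $g$ continuous, and apply Lemma 1 with $g_T(z)=g(z/T)$ for large $T$. At the starting time $\sigma$ of call $l$, the monotone quantity is at least $\int g_\sigma\mu_\sigma$, by Hölder's inequality. At time $T$, it is at most $(\int g_T\mu_T)^{1/w}$. Letting $T\to\infty$ gives
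$$\Big(\int P_lg\,d\mu\Big)^w\le\int g\,d\mu.$$
This extends to Borel $g$ by approximation. Apply it $K$ times, and note that $P_1\cdots P_K1_A$ is the constant $\Pr[X_K\in A]$. ∎

### 4.3 A Matching Example

Appendix A defines the data for Theorem 2, and Appendix B gives the proof. The construction has three ingredients.

**Sorters.** A sorter is a block of coordinates in which mixture components separate from the noise in a prescribed order. The other class separates first, and guidance pushes the largest noise coordinate down. The trajectory then misses the heavy components of class $c$. Starting from class weight $W$, it reaches a component of weight about $W^w$.

**Gates.** A gate is a sparse signal at its detection threshold. With small probability it is silent and looks like pure noise. Otherwise it excludes every component that lacks the signal. One call enters a rare component through the silent state. Re-noising then usually reveals the signal, which excludes the heavier components of class $c$ but leaves a heavy component of the other class.

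**Breaks.** When the re-noising times differ, the other-class mass needed later would obstruct the current call. We put that mass behind a gate that is very rarely silent. The next call passes through this silent state. Its noise is then unusually low, which lets it miss one more component and recover the cost of the gate.

### 4.4 Consequence for the Residual Guarantee

For a model $\tilde f$ with $\tilde f(x,t,t)=x$, the PDE residual is $R=\partial_1\tilde f\,v_g+\partial_2\tilde f$, where $v_g$ is the guided velocity in the original coordinates. Luo et al. bound the error of $\tilde f$ by $|s-t|\sup\|R\|$. The mean-square residual behaves very differently.

**Corollary 3.** The data in Theorem 2 can be chosen so that, for every vector $e$, some model $\tilde f$ satisfies
$$\mathbb E\big[\|R(x_t,t,s)\|^2\mid c\big]\le\frac{2^{w+6}(C\pi)^{w^K}}{\pi\,t_K^2}\,\|e\|^2\qquad(0<s\le t\le1),$$
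while its sampler, run with the same noise, returns $X_1,\dots,X_{K-1},X_K+e$ with probability at least $1-2\eta$.

## 5 Conclusion

We have shown that the worst-case exponent of $K$ guided steps with re-noising is $w^K$, when $w\ge2$ or the re-noising times are equal. Sharpness remains open for $1<w<2$ with unequal times. Our examples need a very large dimension and radius, which we do not quantify. They rule out better dimension-free guarantees, but they do not show that the effect occurs on image data.

## References

- Biroli, Bonnaire, de Bortoli, Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- Boffi, Albergo, Vanden-Eijnden. Flow map matching. arXiv:2406.07507, 2024.
- Bradley, Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv, 2024.
- Chidambaram, Gatmiry, Chen, Lee, Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS, 2024.
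- Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 1981.
- Donoho, Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.
- Ho, Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.
- Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.
- Jiang, Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.
- Luo, Yuan, Liu. SoFlow: Solution flow models for one-step generative modeling. arXiv:2512.15657, 2025.
- Moufad, Janati, Durmus, Ghorbel, Moulines, Olsson. Conditional diffusion models with classifier-free Gibbs-like guidance. arXiv:2505.21101, 2025.
- Pfrommer, Yuan, Permenter, Jadbabaie. Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719, 2026.
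- Song, Dhariwal, Chen, Sutskever. Consistency models. ICML, 2023.
- Spagnoletti, Haji-Ali, Almansa, Durmus, Moulines, Pereyra. Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414, 2026.

# Appendix

## A Construction Details

The data are a mixture of components, each a product distribution over blocks of coordinates. We fix the mixture weights first. The blocks then depend on a parameter $L\to\infty$, to which $o(1)$ refers. A quantity is *negligible* if it is smaller than every power of $1/L$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Order.** For $1\le j<K$, let $\sigma_j=(1-t_{j+1})/t_{j+1}$ be the starting time of call $j+1$. A *stage* is a maximal run of indices with equal $\sigma_j$. An index $j\le K-2$ is a *break* if $\sigma_j<\sigma_{j+1}$. Form the list
$$B_0,C_0,\ \ G_1,B_1,C_1,[G_1',H_1,D_1],\ \ G_2,B_2,C_2,[G_2',H_2,D_2],\ \dots,\ G_{K-1},B_{K-1},C_{K-1},C_K,$$
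where a bracket is present only at a break. The symbols $G_j,G_j'$ denote gates, and the rest denote components. The $B_j$ form the other class, and all remaining components belong to $c$.

**Weights.** For $j\ge1$, set $\varepsilon_j=2^{-j-3}\eta$ and
$$M_1=(96/\varepsilon_1)^w(2/\varepsilon_1)^{w-1},\qquad M_{j+1}=4^{w-1}(96/\varepsilon_{j+1})^wM_j,$$
$$b_0=\tfrac12,\qquad b_1=\tfrac18,\qquad b_{j+1}=b_j\varepsilon_j/(8^wM_j).$$
Starting from $W_0=\pi$, define
$$I_j=(2W_j)^wb_j^{1-w},\qquad W_{j+1}=(48/\varepsilon_{j+1})^wI_j.$$
The numbers $J_j=W_j/M_j$ then satisfy
$$J_1=\varepsilon_1^{w-1}\pi^w,\qquad J_{j+1}=J_j\big(W_j/(4b_j)\big)^{w-1}. \tag{4}$$
At a break, also set
$$\kappa_j=W_j/b_{j+1},\qquad h_j=4b_{j+1}(W_j/b_j)^{1-1/w},\qquad d_j=16W_j(b_{j+1}/b_j)^{1-1/w}.$$
For $j\ge1$, the components $B_j,C_j,H_j,D_j$ have weights $b_j,W_j,h_j,d_j$. The components $C_0$ and $B_0$ receive the remaining mass of their classes.

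With constants depending only on $w$ and $\eta$, we have $\log M_j=O(j^2)$ and $\log(1/b_j)=O(j^3)$. Hence $\log W_j=w\log W_{j-1}+O(j^3)$. Since $\sum_j j^3w^{-j}<\infty$, this gives $W_j\le(C\pi)^{w^j}$.

Consequently, any inequality of the form $W_j^{a}\le e^{-a'j^3}$ with fixed $a,a'>0$ holds for all $j\ge1$ once $\pi$ is small. Each of the following conditions has a positive power of $W_j$ to spare, so we can choose $\pi_0(w,\eta)$ to ensure them for all $j\ge1$:

- $W_1\le\pi/4\le1/16$ and $W_j<b_{j+1}$. The sequences $W_j,I_j,J_j$ at least halve at each step.
- $I_j$, $W_{j+1}$ and $\kappa_jh_j$ are at most $\varepsilon_jJ_j/4$. Also $2W_{j+1}\le d_j$.
- The components after $G_j$ have total weight at most $2b_j$.
- The components after $G_j'$ have total weight at most $2b_{j+1}$, and class-$c$ weight at most $2h_j$.

Direct substitution gives, at a break,
$$\frac{\kappa_jh_j^w}{(2b_{j+1})^{w-1}}=2I_j,\qquad \frac{d_j^w}{b_{j+1}^{w-1}}=8^wI_j, \tag{5}$$
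$$\frac{(2h_j)^w}{b_{j+1}^{w-1}}=\frac{4^wI_j}{\kappa_j}=\Big(\frac{W_j}{b_j}\Big)^{w-2}\varepsilon_jJ_j\le\varepsilon_jJ_j. \tag{6}$$
The last inequality is our only use of $w\ge2$. It implies $2h_j\le\varepsilon_1\pi$, so $C_0$ has positive weight. The weight of $B_0$ is at least $1/2$.

**Blocks.** A block has $N$ coordinates and parameters $\rho,\beta,\Delta$. Its *background* has independent entries, equal to $\beta$ with probability $\rho$ and to $0$ otherwise. A *mark of height* $\gamma>0$ overwrites one uniformly chosen entry with $\beta+\gamma$. With $n=N\rho$, the *slack* of a noisy point in this block is
$$u=n\,\bar\Phi\big(\max_iz_i-\tau\beta\big).$$
In every block, $\Delta\to\infty$ and $n\bar\Phi(\Delta)$ tends to a positive constant. By Mills' ratio, if $n\bar\Phi(y)$ stays in a compact subset of $(0,\infty)$, then
$$y=\Delta+o(1),\qquad n\varphi(y)=\Theta(\Delta). \tag{7}$$

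**Gates.** A gate with time $\sigma$ and silence probability $\kappa$ is the block with
$$N=\lceil1/\varphi(L)\rceil,\qquad \Delta=L^{1/4},\qquad \beta=(L-\Delta)/\sigma,\qquad n=\log(1/\kappa)/\bar\Phi(\Delta).$$
It is *silent* if $\max_iz_i\le L$. The gates $G_j$ and $G_j'$ have time $\sigma_j$, and silence probabilities $\varepsilon_j$ and $\kappa_j$ respectively. A component has the background of each gate that precedes it in the list, and is zero in the other gates.

At a break, fix $\sigma_j<\sigma'<\sigma''<\sigma'''<\sigma_{j+1}$. In $G_j'$, give $H_j$ a mark of height $\Delta/\sigma'$. The *line* of this block is $\tau\mapsto\tau(\beta+\Delta/\sigma'')$, defined for $\tau\ge\sigma'''$.

**Sorters.** Each stage $i,\dots,j$, with common time $\sigma$, has one further block with
$$\rho=1,\qquad\beta=0,\qquad\Delta=L^8,\qquad N=\lceil1/\bar\Phi(\Delta)\rceil.$$
We assign ranks as follows:

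- $B_i,\dots,B_j$ have rank 1, as does $B_0$ if $i=1$.
- $C_0$ has rank 2 if $i=1$. Otherwise $D_{i-1}$ has rank 2.
- $C_i,\dots,C_j$ have ranks $3,4,\dots$.

A component of rank $r$ gets a mark of height $(\Delta-r\sqrt\Delta)/\sigma$. All other components are zero in this block.

For each rank $r$, the $r$-th *line* is $\tau\mapsto\tau(\Delta-(r+\frac12)\sqrt\Delta)/\sigma$. It is defined from the time $T_r$ at which it equals $\Delta+\sqrt\Delta/4$. Since $T_r=\sigma+O(L^{-4})$, these times lie in the stage's *window* $[\sigma,\sigma+L^{-3}]$.

Let $A_l$ be the support of $C_l$. Marks distinguish each class-$c$ component from all others, and $C_K$ is the only unmarked component. Thus the two classes have disjoint supports, and $\mu(A_l)=W_l$.

## B Theoretical Analysis

Let $\alpha_a$ be the weight of component $a$, and $p_a$ its noisy density at the current time. We call a random trajectory, restricted to an event, *dominated* if its density is at most $\mu_\tau/J$ at all times considered, with $J>0$ independent of $L$. At any given time, an event of probability $o(1)$ under the noised data then has probability $o(1)$ for the trajectory.

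### B.1 Estimates for One Block

**Lemma 2.** Consider a gate with time $\sigma$ and silence probability $\kappa$. Let $q_\tau$ be its noisy background density, $\varphi_N$ the standard Gaussian density, and $O$ the silent set.

1. We have $\int_O\varphi_N\to1$, and $\int_O|q_\tau-\kappa\varphi_N|\to0$ uniformly on the window.
2. For fixed $\bar\sigma<\sigma$, we have $\|q_\tau-\varphi_N\|_1\to0$ uniformly on $\tau\le\bar\sigma$.
3. Under both $q_\sigma$ and $\varphi_N$, we have $\Pr[|\max_iz_i-L|\le1/L]\to0$.

**Proof.** First, $N\bar\Phi(L)=O(1/L)$. Put $s=\tau\beta$. On $O$, the ratio $q_\tau/\varphi_N$ equals $\prod_iU_i$, where
$$U_i=1-\rho+\rho\, e^{sz_i-s^2/2}1\{z_i\le L\}.$$
Under $\varphi_N$, these variables are independent with mean $1-\rho\bar\Phi(L-s)$. For $0.8\sigma\le\tau\le\sigma+L^{-3}$,
$$N\operatorname{Var}U_i\le N\rho^2e^{s^2}\bar\Phi(2s-L)\le\frac{n^2\varphi(L-s)^2}{N\varphi(L)(2s-L)}=O(\Delta^2/L)\to0.$$
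Thus the product has vanishing variance. Its mean tends to $\kappa$ on the window, and to $1$ at any fixed $\tau\in[0.8\sigma,\sigma)$. This proves the first claim. It also proves the second, because further noise cannot increase total variation.

The probability in the third claim is at most $\frac2L\big(N\varphi(L-1/L)+n\varphi(\Delta-1/L)\big)=O(\Delta/L)$. ∎

**Lemma 3.** In any block, let $\ell$ be the ratio of the noisy density with a mark of height $\gamma$ to the noisy background density. Put $S(\tau)=\Phi(\Delta-\tau\gamma)$ and fix $\zeta>0$. Under the background, uniformly in $\tau$,
$$\mathbb E\big[|\ell-S(\tau)|\,1\{u\ge\zeta\}\big]=o(1),\qquad \mathbb E|\ell-1|\le2(1-S(\tau))+o(1).$$

**Proof.** We have
$$\ell=\sum_i\frac{\varphi(z_i-\tau\beta-\tau\gamma)}{(N-n)\varphi(z_i)+n\varphi(z_i-\tau\beta)}.$$
Define $y$ by $n\bar\Phi(y)=\zeta$, and let $\ell'$ retain the terms with $z_i\le\tau\beta+y$. Its mean is $\Phi(y-\tau\gamma)=S(\tau)+o(1)$.

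Each summand increases with $z_i$, so each retained term is at most $1/(n\varphi(y))$, which is $o(1)$ by (7). Independence gives $\operatorname{Var}\ell'=o(1)$. Finally, $\ell=\ell'$ on $\{u\ge\zeta\}$, and $\mathbb E|\ell-1|=2\mathbb E(1-\ell)_+\le2\mathbb E|1-\ell'|$. ∎

**Lemma 4.** Fix a line and a component. Outside an exceptional event, the block maximum is more than $1$ above the line if the component has a marked entry exceeding the line's slope, and more than $1$ below it otherwise. The exceptional probability has negligible supremum and negligible integral over the line's domain. Moreover, a dominated trajectory's block maximum touches the line with probability $o(1)$.

**Proof.** For a sorter line with value $y(\tau)$, the exceptional probability is at most
$$N\bar\Phi(y(\tau)-1)+\bar\Phi\big(\tau\sqrt\Delta/(2\sigma)-1\big).$$
Here $y(\tau)$ grows linearly from $\Delta+\sqrt\Delta/4$. For a gate line, the probability is at most
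$$N\bar\Phi(\tau\beta)+n\bar\Phi(\tau\Delta/\sigma''-1)+\bar\Phi\big(\tau\Delta(1/\sigma'-1/\sigma'')-1\big),\qquad\tau\ge\sigma'''.$$
Gaussian tail bounds give the first assertion.

Every coordinate of $v$ is $O(L^8)$. After touching a line, the block maximum therefore stays within distance $1$ of it for time $\Omega(L^{-8})$. By domination, the expected time spent there is negligible. Markov's inequality finishes the proof. ∎

### B.2 Evolution of the Slack

For nonnegative numbers $(k_a)$ indexed by the components, define their *potential* as
$$\Big(\sum_{a\in c}k_a\Big)^w\Big/\Big(\sum_ak_a\Big)^{w-1}.$$
It increases with each class-$c$ entry and decreases with each other entry. The next lemma says that the slack gains at least the change in log-potential.

**Lemma 5.** Consider a sorter on part of its window, or a gate $G_j'$ on part of $[\sigma_j,\sigma''']$. Let $\tilde p_a$ be $p_a$ with any mark in this block removed. Put $S_a=\Phi(\Delta-\tau\gamma_a)$ if $a$ has a mark of height $\gamma_a$ here, and $S_a=1$ otherwise.

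Suppose that there are sets $\Omega_\tau$, probability densities $\psi_\tau$ and constants $k_a$ such that, uniformly on the time interval,
$$\int_{\Omega_\tau}|\alpha_a\tilde p_a-k_a\psi_\tau|\to0\quad\text{for all }a. \tag{8}$$
Suppose also that components lacking the block's background have $k_a=0$ and negligible mass on $\Omega_\tau$, and that $\sum_{a\in c}k_aS_a$ is bounded away from zero.

Let $V(\tau)$ be the potential of $(k_aS_a)$, and $\tau_0$ the start of the interval. Assume that, for a fixed $\zeta>0$,
$$u_0+\log\big(V(\tau)/V(\tau_0)\big)\ge2\zeta\quad\text{throughout the interval}.$$
Then the probability that a dominated trajectory starts with slack at least $u_0$, stays in $\Omega_\tau$, and reaches slack $\zeta$ is $o(1)$.

**Proof.** Fix $U$ larger than $2\zeta$ plus the oscillation of $\log V$, which is bounded. We estimate $du/d\tau$ on the set $E_\tau=\Omega_\tau\cap\{\zeta\le u\le U\}$. Call a term *small* if the expected time integral of its absolute value on $E_\tau$ is $o(1)$.

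The velocity is $v=\sum_a\omega_a\mathbb E[x_0\mid z,a]$, where
$$\omega_a=\alpha_ap_a\Big(\frac{w1_{a\in c}}{\mu_\tau}-\frac{w-1}{p_\tau}\Big),\qquad\sum_a\omega_a=1,\qquad|\omega_a|\mu_\tau\le w\alpha_ap_a.$$
Put $\ell_a=p_a/\tilde p_a$. By the last inequality and domination, $|\omega_a|/\ell_a$ has bounded expectation.

Let $y=\max_iz_i-\tau\beta$. Let $\theta$ be the posterior probability, under the background, that a maximizing coordinate has data value $\beta$. In a sorter, $\theta=1$. Under a marked component, Bayes' rule gives this coordinate the posterior mean
$$\beta\theta+\big(\gamma_a+\beta(1-\theta)\big)\frac{\theta\,\varphi(y-\tau\gamma_a)}{n\varphi(y)\,\ell_a}.$$
Under an unmarked component with the background, the mean is $\beta\theta$. Components lacking the background contribute small terms, since their mass on $\Omega_\tau$ is negligible and all other factors are polynomial in $L$.

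Using $du/d\tau=-n\varphi(y)\,dy/d\tau$ and $\beta\theta\le\beta$, we obtain for almost every $\tau$
$$\frac{du}{d\tau}\ge-\sum_{a\text{ marked}}\frac{\omega_a}{\ell_a}\big(\gamma_a+\beta(1-\theta)\big)\theta\,\varphi(y-\tau\gamma_a)-\text{small}. \tag{9}$$

We may set $\theta=1$ in (9) at the cost of a small term, because $(1-\theta)\varphi(y-\tau\gamma_a)$ is negligible in a gate. For $\tau\le(\sigma_j+\sigma')/2$, the second factor is negligible. At later times, $1-\theta\le N\varphi(y+\tau\beta)/(n\varphi(y))$ is negligible.

Next put $\Sigma_c=\sum_{a\in c}k_aS_a$ and $\Sigma=\sum_ak_aS_a$. By (8) and Lemma 3, both $\mu_\tau-\Sigma_c\psi_\tau$ and $p_\tau-\Sigma\psi_\tau$ tend to zero in $L^1(E_\tau)$. Hence so do $\alpha_a\tilde p_a-k_a\mu_\tau/\Sigma_c$ and $\alpha_a\tilde p_a-k_ap_\tau/\Sigma$. Since $\mu_\tau\le p_\tau$, uniformly in time,
$$\int_{E_\tau}\mu_\tau\left|\frac{\omega_a}{\ell_a}-k_a\Big(\frac{w1_{a\in c}}{\Sigma_c}-\frac{w-1}{\Sigma}\Big)\right|\to0.$$

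We also have $\int\gamma_a\sup_{|y-\Delta|\le1}\varphi(y-\tau\gamma_a)\,d\tau=O(1)$, and the same holds with $|\varphi'|$. Up to small terms, we may therefore replace $\omega_a/\ell_a$ in (9) by the deterministic expression above, and then replace $y$ by $\Delta$ using (7). Since $S_a'=-\gamma_a\varphi(\Delta-\tau\gamma_a)$, this yields
$$\frac{du}{d\tau}\ge\frac{d}{d\tau}\log V-\text{small}.$$

Suppose that the slack reaches $\zeta$. Integrate up to the first such time, starting from the last earlier time with $u=U$, or from $\tau_0$ if there is none. The integrated small terms must be at least $\zeta$. By Markov's inequality, this has probability $o(1)$. ∎

### B.3 One Stage

Fix a stage with time $\sigma$ and last index $j$. Let $\Lambda_\tau$ be the set of points whose block maxima lie below all lines of earlier stages. By Lemma 4, a dominated trajectory in $\Lambda_\sigma$ stays in $\Lambda_\tau$, except with probability $o(1)$.

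Partition the space by the stage's last non-silent gate $G$, and call the corresponding part $Y(G)$. Write $Y(\varnothing)$ for the part where all of the stage's gates are silent, and regard $\varnothing$ as preceding the whole list.

The *local weights* on $Y(G)$ are defined as follows. Set $k_a=0$ if $a$ precedes $G$ or is marked in an earlier stage. Otherwise, let $k_a$ be $\alpha_a$ times the silence probabilities of this stage's gates between $G$ and $a$.

These weights satisfy (8) for the stage's sorter, with $\Omega_\tau=\Lambda_\tau\cap Y(G)$. The components with $k_a=0$ have mass $o(1)$ there, by Lemmas 2 and 4. The other components are products, which we compare block by block:

- They agree in all blocks of earlier stages, and have the same background in all gates up to $G$.
- Their marks outside the current sorter can be removed at cost $o(1)$, by Lemma 3.
- The gates of later stages can be replaced by pure noise, by Lemma 2.
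- Each remaining gate is silent. By Lemma 2, it contributes pure noise, multiplied by its silence probability if it precedes $a$.

At time $\sigma$, Lemma 3 also removes the sorter marks. Thus (8) holds at that time with $p_a$ in place of $\tilde p_a$.

For an index $l$ in the stage, the class-$c$ components after $C_l$ have total local weight at most
$$2W_{l+1}+2\kappa_jh_j\le\varepsilon_lJ_l\le W_l, \tag{10}$$
where the term $2\kappa_jh_j$ is absent in the last stage. On $Y(G_l)$, the class-$c$ local weight therefore lies in $[W_l,2W_l]$, and the total lies in $[b_l,2b_l]$. The potential there is at most $I_l$.

**Lemma 6.** Suppose that a trajectory has density at most $\mu_\tau/J_l$ and lies in $\Lambda_\sigma\cap Y(G)$ at time $\sigma$. Suppose that deleting the ranks $1,\dots,r$ leaves the potential of the local weights at least as large as before. Then, except with probability $\varepsilon_l+o(1)$, the trajectory stays below the sorter's $r$-th line forever.

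**Proof.** Gate coordinates move by $O(L^{-2})$ during the window. By part 3 of Lemma 2 and by Lemma 3, the trajectory stays in $Y(G)$ throughout the window, except with probability $o(1)$.

At time $\sigma$, the sorter block of the noised data is within $o(1)$ of pure noise in total variation. With $\zeta=\varepsilon_lJ_l/3$, the initial slack is therefore less than $3\zeta$ with probability at most $\varepsilon_l+o(1)$.

On $[\sigma,T_r]$, the functions $S_a$ of ranks $1,\dots,r$ fall from $1$ to $0$ one rank at a time, up to $o(1)$. All others remain $1-o(1)$. The potential rises during rank 1 and falls afterwards, so it is never below its initial value by more than $o(1)$.

Lemma 5 now gives slack greater than $\zeta$ at time $T_r$. By (7), the maximum is then below the $r$-th line, and Lemma 4 keeps it there. ∎

### B.4 Proof of Theorem 2

We treat the calls in order. In call $l$, we discard probability at most $7\varepsilon_l+o(1)$. On the remaining event, we show that $X_l\in A_l$ and that its law is at most $\mu/J_l$. Since $\sum_l7\varepsilon_l\le7\eta/8$, taking $L$ large proves the theorem. Below, we discard events of probability $o(1)$ without comment.

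**Step 1: Starting the call.** For $l=1$, let $q$ be the trajectory's density at $\sigma_1$, and put $E=\{q>\nu_{\sigma_1}/J_1\}$. Lemma 1 gives
$$(\pi q(E))^w\le\nu_{\sigma_1}(E)\le J_1q(E).$$
By (4), $q(E)\le\varepsilon_1$. We discard $E$.

For $l\ge2$, put $\sigma=\sigma_{l-1}$. The law of $X_{l-1}$ is bounded by a constant times the law of $C_{l-1}$. It therefore has $n(1+o(1))$ nonzero entries in $G_{l-1}$. After re-noising, this gate is silent with probability at most
$$(1-\bar\Phi(\Delta))^{n(1+o(1))}=\varepsilon_{l-1}+o(1)=2\varepsilon_l+o(1).$$
We discard this event. The later gates contain pure noise, so by Lemmas 2 and 4 the starting point lies in $\Lambda_\sigma\cap Y(G_{l-1})$.

By (8), we may also assume that $\mu_\sigma/p_\sigma\ge W_{l-1}/(4b_{l-1})$ at this point. Its density is at most $\mu_\sigma/J_{l-1}$, and hence at most $\nu_\sigma/J_l$ by (4).

In both cases, (3) bounds the density by $\nu_\tau/J_l\le\mu_\tau/J_l$ from now on, and bounds the endpoint law by $\mu/J_l$.

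**Step 2: Crossing a break.** This step applies when $j=l-1$ is a break. The potential on $Y(G_j)$ is at most $I_j$. Deleting all ranks leaves the components after $G_j'$, with local weights $\kappa_j\alpha_a$. By (5), their potential is at least $2I_j$. After we discard probability $\varepsilon_l$, Lemma 6 keeps the trajectory below the sorter's last line from its starting time $T$ onwards.

At time $\sigma_j$, the gate $G_j'$ is silent, so its slack is at least $\log(1/\kappa_j)$. Its coordinates move by $O(L^{-2})$ before time $T$, so the slack is then still at least $\log(1/\kappa_j)-o(1)$.

Apply Lemma 5 to $G_j'$ on $[T,\sigma''']$. Let $\Omega_\tau$ be the part of $\Lambda_\tau$ below the sorter's last line. Components before $G_j'$ have negligible mass there, by Lemma 4. Once the mark of $H_j$ is removed, the components after $G_j'$ agree up to $o(1)$ in total variation, by Lemmas 2 and 3. Thus (8) holds with $k_a=\alpha_a$ after $G_j'$, and $k_a=0$ before it.

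By (6), the initial potential is at most $4^wI_j/\kappa_j$. The component $D_j$ is unmarked in this block, so by (5) the potential is always at least
$$d_j^w/(2b_{j+1})^{w-1}=2\cdot4^wI_j.$$
The log-potential therefore falls by at most $\log(1/\kappa_j)-\log2$, and Lemma 5 applies with $\zeta=1/4$. At time $\sigma'''$, the trajectory is below the line of $G_j'$. By Lemma 4, it reaches the next stage inside that stage's set $\Lambda_{\sigma_l}$.

**Step 3: Entering a stage.** This step applies when $l=1$ or $l-1$ is a break. Let the stage be $l,\dots,j$.

The function $(x,y)\mapsto x^wy^{1-w}$ is homogeneous and Lipschitz on $0\le x\le y$. By (8), the $\nu_{\sigma_l}$-mass of $\Lambda_{\sigma_l}\cap Y(G)$ is therefore at most its potential plus $o(1)$.

The potentials for $G_l,\dots,G_j$ sum to at most $2I_l\le\varepsilon_lJ_l$. If $G_j'$ is present, its potential is at most $\varepsilon_lJ_l$, by (6). The trajectory has density at most $\nu_{\sigma_l}/J_l$. After we discard probability $2\varepsilon_l$, it lies in $Y(\varnothing)$.

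**Step 4: Reaching $A_l$.** First let $l<K$. At time $\sigma_l$, the trajectory is in one of three situations:

- If $l=1$, it lies in $Y(\varnothing)$, with potential at most $I_0$.
- If $l\ge2$ and $l-1$ is not a break, it lies in $Y(G_{l-1})$, with potential at most $I_{l-1}$.
- If $l-1$ is a break, it lies in $Y(\varnothing)$. The class-$c$ local weight is at most $d_{l-1}+2W_l\le2d_{l-1}$, and the total is at least $\varepsilon_lb_l$.

Using (5) in the last case, the potential is always at most $16^wI_{l-1}\varepsilon_l^{1-w}$.

Let $r+1$ be the rank of $C_l$, and let $j$ be the stage's last index. Delete the ranks $1,\dots,r$. The remaining class-$c$ local weight is at least $\varepsilon_lW_l$. The remaining other-class local weight is zero in the last stage, and otherwise at most $2\varepsilon_l\kappa_jb_{j+1}\le2\varepsilon_lW_l$. The new potential is thus at least
$$3^{1-w}\varepsilon_lW_l=3\cdot16^wI_{l-1}\varepsilon_l^{1-w}.$$
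After we discard probability $\varepsilon_l$, Lemma 6 keeps the trajectory below line $r$.

At time $T_{r+1}$, the trajectory is still in the same set $\Lambda_\tau\cap Y(G)$, as shown in the proof of Lemma 6. By Lemma 4, (8) and (10), the part of this set below line $r+1$ has $\mu_\tau$-mass at most $\varepsilon_lJ_l+o(1)$. After we discard another $\varepsilon_l$, the trajectory is above line $r+1$, and Lemma 4 keeps it there. Its endpoint is a data point whose largest sorter entry lies between the slopes of the two lines. Hence $X_l\in A_l$.

For $l=K$, the trajectory starts in $Y(G_{K-1})$, with potential at most $I_{K-1}$. Deleting all ranks leaves only $C_K$, with potential $W_K\ge I_{K-1}$. By Lemmas 6 and 4, the trajectory stays below every line, except with probability $\varepsilon_K$. Its endpoint is unmarked, so $X_K\in A_K$.

The four steps discard at most $2\varepsilon_l+\varepsilon_l+2\varepsilon_l+2\varepsilon_l=7\varepsilon_l$, as claimed. ∎

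### B.5 Proof of Corollary 3

Put $t_*=t_K/2$ and $\Gamma_t=\{x:f(x,t,0)\in A_K\}$. For $t\in[t_*/2,t_*]$, the first lines of the sorters distinguish the two classes with error $o(1)$, by Lemma 4. Hence $\mu_\tau\{\mu_\tau<p_\tau/2\}=o(1)$. Outside this set, $\mu_\tau\le2^{w-1}\nu_\tau$. By the endpoint form of (3),
$$\Pr[x_t\in\Gamma_t\mid c]\le(2^{w-1}W_K+o(1))/\pi.$$

Choose a smooth $\chi$ that vanishes below $t_*/2$, equals one above $t_*$, and satisfies $|\chi'|\le8/t_K$. Choose a smooth $g$ with values in $[0,1]$ that equals $1_{\Gamma_{t_*}}$ outside a set of small Gaussian measure. Define
$$\tilde f(x,t,s)=f(x,t,s)+\big(\chi(t)-\chi(s)\big)\,g\big(f(x,t,t_*)\big)\,e,$$
where the ODE is solved in the opposite direction if $t<t_*$.

The factor $g(f(x,t,t_*))$ is constant along trajectories, so $R=\chi'(t)\,g(f(x,t,t_*))\,e$. For fixed $L$, the conditional densities of $f(x_t,t,t_*)$ with $t\in[t_*/2,t_*]$ form a compact subset of $L^1$. Taking $L$ large and then the exceptional set of $g$ small enough gives
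$$\mathbb E\big[\|R\|^2\mid c\big]\le64\,t_K^{-2}\,2^wW_K\|e\|^2/\pi.$$

The input of each exact call has a density. Shrinking the exceptional set further, we can ensure that all $K$ calls avoid it with probability at least $1-\eta$. On this event and the event of Theorem 2, the factor $g$ is zero in the first $K-1$ calls and one in the last. ∎
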